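# A Short Proof of the General Loss Gradient Theorem via Win Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct loss minimization rests on a theorem of Song, Schwing, Zemel and Urtasun, which expresses the gradient of an expected task loss through loss-augmented inference. In this paper we give a short and elementary proof for any finite output set, non-linear scores, and both signs of the update. A single pair of inequalities evaluates both sides of the identity, as one bilinear form with its arguments exchanged. A single inclusion of events shows that the form is symmetric. The argument also applies to average precision, where the score differences need not have a joint density.

## 1 Introduction

Neural networks often predict by returning the highest scoring member of a finite set. On a single example, the loss of this prediction is a step function of the weights, and its gradient is useless for training. The expected loss, however, can be smooth, and we would like to know its gradient.

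McAllester et al. (2010) found this gradient for linear models by comparing the usual prediction with one whose scores are slightly perturbed by the loss. Song et al. (2016) extended the formula to non-linear models. Their proof estimates integrals over the thin regions in which one label overtakes another.

A second approach differentiates the expected maximum of the perturbed scores twice, in both orders. Lorberbom et al. (2019) introduced it for scores with added Gumbel noise, and Cohen Indelman and Hazan (2021) applied it without noise. It is the shortest earlier argument we know. Without noise, however, it leaves the existence of the second derivatives unproved, and that existence is a large part of the theorem.

In this paper we work only with the probability that a given label wins. This yields a complete proof from basic calculus and dominated convergence.

## 2 Loss Gradients for Neural Networks

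In this section we state the theorem, outline our proof, and compare it with earlier ones.

Let $(x,y)$ be a random example with $y\in\mathcal Y=\{1,\dots,K\}$, $K\ge2$. Let $F(x,k,w)$ be a scoring function and $L:\mathcal Y\times\mathcal Y\to\mathbb R$ a task loss. Inference and loss-augmented inference return

$$
y_w=\arg\max_k F(x,k,w),\qquad y_{\rm direct}=\arg\max_k\,\{F(x,k,w)\pm\epsilon L(y,k)\}.
$$

All functions are measurable, and ties are broken by any measurable rule. We fix a point $w$ at which the scores are differentiable and a direction $v$. We define three random vectors in $\mathbb R^K$:

$$
S_k=F(x,k,w),\qquad U_k=v^\top\nabla_wF(x,k,w),\qquad \ell_k=L(y,k).
$$

We write $\|\cdot\|$ for the maximum norm and $e_k$ for the coordinate vectors.

Call $v$ *regular* if there are a random variable $Z$ that determines $U$ and $\ell$, for instance $Z=(U,\ell)$, and finite nonnegative functions $r_t,M,D$ of $Z$ with the following properties. They are to hold almost surely, for $t$ in a fixed neighborhood of $0$.

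- **(A) Expansion.** $|F(x,k,w+tv)-S_k-tU_k|\le |t|\,r_t$ for all $k$, and $r_t\to0$ as $t\to0$.
- **(B) Density.** Given $Z$, for each $j$ the gaps $(S_k-S_j)_{k\ne j}$ have a continuous density. Integrating out all gaps but one leaves a continuous function bounded by $M$.
- **(C) Integrability.** $\|U\|+r_t\le D$ and $\mathbb E[(1+M)D]<\infty$.

**Theorem 1 (General Loss Gradient Theorem; Song et al., 2016).** *For every regular direction $v$ and either sign, both sides of the following identity exist, and*

$$
\frac{d}{dt}\,\mathbb E[L(y,y_{w+tv})]\Big|_{t=0}
=\pm\lim_{\epsilon\to0}\frac1\epsilon\,\mathbb E\big[U_{y_{\rm direct}}-U_{y_w}\big].\tag{1}
$$

*In particular, if the coordinate directions are regular, the vector of partial derivatives satisfies*

$$
\nabla_w\mathbb E[L(y,y_w)]=\pm\lim_{\epsilon\to0}\frac1\epsilon\,\mathbb E\big[\nabla_wF(x,y_{\rm direct},w)-\nabla_wF(x,y_w,w)\big].
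$$

*Proof.* The complete proof is Section A of the supplementary material below. Figure 1 summarizes it.

> **Figure 1: The proof in three steps.**
>
> 1. Let $p_j(a)$ be the probability, given $Z$, that label $j$ maximizes $S+a$. This is a value of a distribution function, and $p$ has a Jacobian $J$ at $a=0$.
> 2. If a bonus for $k$ takes the win from $j$, the same bonus for $j$ takes it back. Hence $J=J^\top$.
> 3. Moving the weights shifts the scores by $tU+o(t)$, and loss augmentation shifts them by $\pm\epsilon\ell$. The two sides of Eq. (1) are therefore $\mathbb E[\ell^\top JU]$ and $\mathbb E[U^\top J\ell]$.

Note that Song et al. leave their regularity conditions to their supplement. We had only its opening lemma at hand, and we describe the rest from memory. Like McAllester et al., they argue one direction at a time, assume bounded continuous conditional densities of the score differences, and exchange limits with expectations. They also treat the Taylor remainder as $o(\epsilon)$ uniformly in the variables of integration.

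Conditions (A)–(C) are our explicit form of these assumptions. Section 4 shows that the theorem becomes false if we delete the uniformity in (A) or the continuity of the marginals in (B). Moreover, (B) serves only to exclude ties and to prove Lemma 1, so any other density assumption that gives these two facts can replace it.

Note also what the proof omits. Unlike the original, it never forms the joint law of the old and the new prediction. It therefore needs no decomposition into pairs of labels and no estimate for near-ties among three labels.

The second-derivative approach uses $G(w,\epsilon)=\mathbb E\max_k\{F(x,k,w)+\epsilon L(y,k)\}$. Any completion of it must show that the expected loss $\partial_\epsilon G(w,0)$ is differentiable in $w$, which is the work of our Steps 1 and 3. In addition, it needs formulas for both first derivatives of $G$ and a justification for exchanging the mixed derivatives. Step 2 replaces all of this additional work.

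Several ingredients are known. The symmetry of $J$ is classical in discrete choice theory (Daly and Zachary, 1978; McFadden, 1981). It is usually read off from the Hessian of the expected maximum or from integrals over ties (e.g., Müller et al., 2022). Chernozhukov et al. (2017, Theorem 4) differentiate choice probabilities by conditioning, much as we do on the left side of Eq. (1). Domke (2010) obtains loss gradients for marginal inference by exchanging two directions in a symmetric Jacobian. Our contribution is the route: one pair of inequalities for both sides, which also absorbs the non-linearity, and a proof of symmetry by inclusion, which we have not seen elsewhere.

## 3 Loss Gradients for Average Precision

Song et al. apply their theorem to ranking. There are $N$ items, split into a positive set $\mathcal P$ and a negative set $\mathcal N$, with network outputs $\phi_i=\phi(x_i,w)$. A ranking $\hat y$ has $\hat y_{m,n}=1$ if it places $m$ above $n$, and $\hat y_{m,n}=-1$ otherwise. Its score is

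$$
F(x,\hat y,w)=\frac1{|\mathcal P||\mathcal N|}\sum_{m\in\mathcal P,\,n\in\mathcal N}\hat y_{m,n}(\phi_m-\phi_n).\tag{2}
$$

We identify rankings that agree on all of these comparisons, since they have the same score and the same average precision.

The $K-1$ gaps now lie in a subspace of dimension at most $N-1$, so they have no joint density once $K>N$. It is enough, however, for the item scores to have one.

**Proposition 1.** *For the scores in Eq. (2), Theorem 1 remains true when (B) is replaced by the following condition. Given $Z$, the vector $\phi\in\mathbb R^N$ has a continuous density. The density of each gap $S_k-S_j$, obtained by integrating over its level hyperplanes, is continuous and bounded by $M$.*

The proof is Section B of the supplementary material.

## 4 Evaluation of the Conditions

We first check the conditions on two standard models, and then show what fails when they are weakened.

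### 4.1 Standard models

**Linear scores:** Let $F(x,k,w)=w_k^\top x$, with $x$ a non-degenerate Gaussian given $y$. Suppose the vectors $w_k-w_1$, $k\ge2$, remain linearly independent after any one coordinate is deleted. For a weight that multiplies $x_i$, take $Z=(y,x_i)$. The gaps are conditionally Gaussian, so (A)–(C) hold with $r_t=0$, $D=|x_i|$ and constant $M$.

**Gumbel noise:** Let $F(x,k,w)=h_k(w)+x_k$, with $h_k$ differentiable, $y$ fixed, and $x_k$ independent standard Gumbel variables. Take $Z$ constant. The Taylor remainder is deterministic, and the gaps have a multivariate logistic density with logistic marginals. Thus Theorem 1 contains Theorem 1 of Lorberbom et al. (2019).

### 4.2 Counterexamples

In both examples $y=1$, the loss is the 0-1 loss, and we differentiate in a scalar $w$ at $0$.

**A bounded continuous joint density is not enough:** Let $x_1$ have density $g(u)=\frac34e^{u}$ for $u<0$ and $g(u)=\frac14e^{-u}$ for $u>0$. Let $x_2=-|x_1|^{-1/2}-\xi$, where $\xi$ is independent of $x_1$ and has a continuous density $\tau$ supported in $[0,1]$. The joint density $g(x_1)\,\tau(-x_2-|x_1|^{-1/2})$ is bounded. It is also continuous, because it vanishes near each point of the line $x_1=0$.

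Take the scores $(0,\;x_1+w,\;x_2)$. The third label never wins, so the expected loss is $\Pr(x_1>-w)$. Its one-sided derivatives at $0$ are $1/4$ and $3/4$. This example also shows that smooth scores and almost surely unique maximizers do not make $G$ twice differentiable.

**Smoothness for each input is not enough:** Let $x\ne0$ be standard normal, and take $F(x,1,w)=0$ and

$$
F(x,2,w)=x+\frac{2w^3}{x^2+w^2}=(x+w)\,\frac{x^2-xw+2w^2}{x^2+w^2}.
$$

The last fraction is positive. The expected loss is therefore $\Pr(x>-w)$, with derivative $1/\sqrt{2\pi}$ at $0$. All score gradients vanish at $w=0$, so the right side of Eq. (1) is $0$. With $Z$ constant and $r_t=2$, the only requirement that fails is $r_t\to0$.

## 5 Conclusion

In this paper we have derived the general loss gradient theorem from two properties of win probabilities: they are differentiable, and their Jacobian is symmetric. The proof treats both sides of the identity and both signs of the update at once, and it extends to the scores used for average precision.

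## Supplementary Material

### A Proof of the General Loss Gradient Theorem

Say that $j$ *wins* a vector if its $j$-th entry is maximal, and put

$$
p_j(a)=\Pr(j\text{ wins }S+a\mid Z),\qquad a\in\mathbb R^K.
$$

By (B), ties in $S+a$ have conditional probability zero for each $a$. In the two lemmas the value of $Z$ is fixed.

**Lemma 1.** *Each $p_j$ is differentiable, and $|p_j(a)-p_j(0)|\le2KM\|a\|$.*

*Proof.* We have $p_j(a)=H\big((a_j-a_k)_{k\ne j}\big)$, where $H$ is the distribution function of the gaps $(S_k-S_j)_{k\ne j}$. Write their density as $f(u,z)$, where $u$ is the $k$-th gap and $z$ collects the others. Then

$$
H(c)=\int_{-\infty}^{c_k}q(u,c_{-k})\,du,\qquad q(u,c')=\int f(u,z)\,\mathbf 1\{z\le c'\}\,dz\le M.\tag{3}
$$

Let $(u_n,c'_n)\to(u,c')$. By (B), the nonnegative functions $f(u_n,\cdot)$ converge pointwise to $f(u,\cdot)$, and their integrals converge to its integral. They therefore converge in $L^1$ (Scheffé's lemma). The indicators converge for almost every $z$, so $q$ is continuous. Thus $H$ has continuous partial derivatives bounded by $M$, which gives both claims. ∎

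**Lemma 2.** *The matrix $J_{jk}=\partial_kp_j(0)$ is symmetric.*

*Proof.* Let $j\ne k$ and $h>0$, and discard ties. Suppose $j$ wins $S$ but not $S+he_k$. Then $k$ wins $S+he_k$, since no other score has moved. Also $j$ wins $S+he_k+he_j$, since none of its leads is smaller than in $S$. Hence

$$
\{j\text{ wins }S\text{ but not }S+he_k\}\subseteq\{k\text{ wins }S+he_k\text{ but not }S+he_k+he_j\}.
$$

Raising a rival's score never turns a loser into a winner, so taking probabilities gives

$$
p_j(0)-p_j(he_k)\le p_k(he_k)-p_k(he_k+he_j).
$$

Divide by $h$ and let $h\to0$ to obtain $-J_{jk}\le-J_{kj}$. Now exchange $j$ and $k$. ∎

**Proof of Theorem 1.** Each side of Eq. (1) has the form $\lim_{t\to0}t^{-1}\mathbb E[b_{k_t}-b_{y_w}]$, where the label $k_t$ maximizes $S+ta$ up to an additive error $\delta$:

| Side | $k_t$ | $a$ | $b$ | $\delta$ |
|---|---|---|---|---|
| left | $y_{w+tv}$ | $U$ | $\ell$ | $2\lvert t\rvert r_t$, by (A) |
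| right | $y_{\rm direct}$, with $t=\pm\epsilon$ | $\ell$ | $U$ | $0$ |

In both rows, $k_t=j$ holds if $j$ is the sole winner of $S+ta-\delta e_j$, and it holds only if $j$ wins $S+ta+\delta e_j$. Since $Z$ determines $a$ and $\delta$,

$$
p_j(ta-\delta e_j)\le\Pr(k_t=j\mid Z)\le p_j(ta+\delta e_j).\tag{4}
$$

Let $t\to0$ along any sequence. Because $\delta=o(t)$, Lemma 1 shows that both bounds are $p_j(0)+t(Ja)_j+o(t)$. Subtract $p_j(0)=\Pr(y_w=j\mid Z)$, multiply by $b_j/t$, and sum over $j$. As $Z$ also determines $b$,

$$
\frac1t\,\mathbb E[b_{k_t}-b_{y_w}\mid Z]\longrightarrow b^\top Ja\quad\text{almost surely.}
$$

By Eq. (4) and Lemma 1, this quotient is at most $2K^2M\|b\|(\|a\|+\delta/|t|)\le4K^2MD\max|L|$ in absolute value. The bound is integrable by (C), so we may take expectations in the limit. The left side of Eq. (1) is therefore $\mathbb E[\ell^\top JU]$, and the right side is $\mathbb E[U^\top J\ell]$. They are equal by Lemma 2. ∎

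### B Proof of Proposition 1

Each gap has a density, so ties still have probability zero. Only Lemma 1 needs to be checked again.

Write Eq. (2) as $S_k=\psi_k^\top\phi$ with fixed vectors $\psi_k\in\mathbb R^N$. If $\phi$ is strictly ordered according to ranking $k$, then $k$ makes every term of Eq. (2) positive and is the sole winner. Hence the $\psi_k$ are distinct. No three are collinear, because the middle one could never be a sole winner.

Fix $j\ne k$ and choose linear coordinates $(u,z)$ on $\mathbb R^N$ with $u=S_k-S_j$. Let $f$ be the conditional density of $\phi$ in these coordinates. Then Eq. (3) holds with its indicator replaced by

$$
\mathbf 1\{S_i-S_j\le c'_i\text{ for all }i\ne j,k\}.
$$

For fixed $u$, each $S_i-S_j$ here is a non-constant affine function of $z$, since $\psi_i-\psi_j$ is not parallel to $\psi_k-\psi_j$. As $(u_n,c_n')\to(u,c')$, the indicators therefore converge for all $z$ outside finitely many hyperplanes. The rest of the proof of Lemma 1 is unchanged. ∎
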